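# Inverse Free Kurchatov-Like Methods without Small Divisors and Their Optimal Worst-Case Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** An inverse free method based on divided differences still divides by the distance between two nodes. We determine what is lost when small divisors, and the large factors that could replace them, are forbidden. We consider deterministic programs in exact arithmetic that make $N$ steps (arithmetic operations, sign tests and function evaluations), with results at most $B$ and divisors at least $1/B$ in modulus. For a fixed large $B$ and functions near the identity, the number of digits of the zero that can be guaranteed has exact order $N^2$ in the class $C^r$, $2\le r<\infty$, and $N^3$ in the analytic class. With $q$ evaluations among the $N$ steps it has exact order $\min\{r,q\}\,qN\log B$, provided that $q\ge C\log(N\log B)$. A Kurchatov-like method with no division attains these bounds. A derivative free method with bounded work per iteration cannot combine a finite $B$ with R-order above one on all analytic equations.

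*Key words and phrases.* inverse free method; divided difference; Kurchatov method; local convergence; lower bound.

## 1. Introduction

Let $\Omega\subset\mathbb R^d$ be convex and let $F:\Omega\to\mathbb R^d$. We are concerned with approximating a simple solution $x^*$ of
$$F(x)=0. \tag{1.1}$$
Ulm [14] removed the inversion from Newton's method by iterating
$$x_{n+1}=x_n-T_nF(x_n),\qquad T_{n+1}=2T_n-T_nF'(x_{n+1})T_n, \tag{1.2}$$
and Moser [11] used a related scheme. Method (1.2) converges quadratically, although it only adds and multiplies numbers that stay bounded. It does need $F'$. A quadratically convergent variant with divided differences is studied in [1].

Argyros, Shakhno, Yarmola, Regmi and Shrestha [2] considered the three step methods
$$\begin{aligned} y_n&=x_n-T_nF(x_n),\quad z_n=y_n-T_nF(y_n),\quad x_{n+1}=z_n-T_nF(z_n),\\ M_n&=2T_n-T_nK_{n+1}T_n,\\ T_{n+1}&=M_n+M_n(2I-K_{n+1}M_n)(I-K_{n+1}M_n). \end{aligned} \tag{1.3}$$
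Their main choice is the Kurchatov difference $K_{n+1}=[2y_n-x_n,x_n;F]$, where $[u,v;F](u-v)=F(u)-F(v)$. Forming it requires division by numbers as small as the error. They also test
$$K_{n+1}=[x_{n+1},x_{n+1}+\alpha;F],\qquad \alpha=10^{-6}, \tag{1.4}$$
which needs no division except by a constant, and they report a computational order of $3.99$ for it.

That order is transient (Example 4.1), but it raises a question. *Can a derivative free method share with (1.2) both an order above one and the absence of small divisors and large numbers? If not, how fast can it converge?*

To pose the question for all methods at once, we use the following model.

**Definition 1.1.** *A program is a finite or infinite rooted tree. Each vertex, or step, does one of the following:*

- *loads a real constant;*
- *adds, subtracts, multiplies or divides two earlier results;*
- *evaluates $F$ at a point whose coordinates are earlier results;*
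- *tests whether an earlier result is negative, zero or positive.*

*A test has at most one successor for each outcome, and any other step has at most one successor. The path followed for a given $F$ is the run on $F$. A run, or an initial part of it, has range $B\ge2$ if its evaluation points lie in the domain of $F$, its results have modulus at most $B$, and its divisors have modulus at least $1/B$.*

Arithmetic is exact and memory is unlimited. Results may be arbitrarily small, and nodes may be arbitrarily close.

For $2\le r\le\infty$ set
$$\|g\|_r=\sup_{0\le j\le r}\ \max_{[-1,1]}\frac{|g^{(j)}|}{j!},\qquad \mathcal F_r=\{f\in C^r[-1,1]:\|f-\mathrm{id}\|_r\le10^{-3}\},$$
where $j$ runs over integers. Each $f\in\mathcal F_r$ has exactly one zero, and the members of $\mathcal F_\infty$ are analytic. Consider the programs whose runs on $\mathcal F_r$ have at most $N$ steps, at most $q$ evaluations and range $B$, and end by naming one of their results as the output. Let $E_r(N,q,B)$ be the infimum of their worst-case errors on $\mathcal F_r$. We prove that
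$$\log\frac1{E_r(N,q,B)}\asymp\min\{r,q\}\;q\;N\log B \tag{1.5}$$
with absolute constants, for $B\ge B_0$ and $C\log(N\log B)\le q\le N$. Thus, for a fixed range, $D$ digits cost of the order of $D^{1/2}$ steps under finite smoothness and $D^{1/3}$ steps under analyticity. The secant method and (1.2) need only $O(\log D)$ steps.

The bound is attained by the following extension of (1.3). Given $\alpha>0$ and positive integers $m_n,k_n,l_n$, let
$$\begin{aligned} x_{n,0}&=x_n,\qquad x_{n,j+1}=x_{n,j}-T_nF(x_{n,j}),\quad 0\le j<m_n,\\ x_{n+1}&=x_{n,m_n},\qquad K_{n+1}=L_{k_{n+1}}(x_{n+1},\alpha^{l_{n+1}}), \end{aligned} \tag{1.6}$$
with $M_n$ and $T_{n+1}$ as in (1.3). If $v_1,\dots,v_d$ are the coordinate vectors, the matrix $L_k(x,h)$ is the combination of Kurchatov differences defined by
$$L_k(x,h)v_i=\frac1h\sum_{j=1}^k\frac{w_{kj}}{2j}\big(F(x+jhv_i)-F(x-jhv_i)\big),\qquad w_{kj}=\frac{2(-1)^{j-1}(k!)^2}{(k-j)!\,(k+j)!}. \tag{1.7}$$
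The three factors in (1.5) correspond to the length $k$ of the difference formula, the number $m$ of frozen steps, and the largest affordable $\log(1/h)$.

The ingredients of (1.6) are classical. Frozen steps, and the superlinear convergence obtained as the difference step tends to zero, are treated in [12]. Brent [3] used differences of higher order to save working precision.

The main contribution is the lower bound on the error. The closest bounds known to us are those of Brent, Winograd and Wolfe [4] for methods with memory, and those of Kung and Traub [8], Colbrook [6] and Castro Marín [5] for methods without memory. They count evaluations, while Kung [7] counts multiplications and divisions. All of them allow the number of digits to grow exponentially with the work. Bounds on the size of constants go back to Morgenstern [10] in linear computation, and a conflict between speed and stability is known in approximation from equispaced samples [13]. We know of no earlier result that limits derivative free root finding to polynomially many digits through the range of its arithmetic.

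Section 2 gives the local convergence of (1.6), and Section 3 proves its optimality. Sections 4 and 5 contain examples and the conclusion.

## 2. Convergence

We use the maximum norm and the induced operator norms. Let $a,b\ge1$ and $2\le r\le\infty$. Define the parameters
$$\beta=\frac1{32a^2b},\qquad \alpha=\frac{\beta}{2d},\qquad \theta_n=2^{-k_nl_n}. \tag{2.1}$$
Assume that $F(x^*)=0$, that $\Omega$ contains the closed ball of radius $1/a$ about $x^*$, and that $F$ is of class $C^r$ on this ball, with
$$\|F^{(j)}(x)\|\le j!\,a^j\quad(1\le j\le r),\qquad \|F'(x^*)^{-1}\|\le b. \tag{2.2}$$
Assume that the initial data satisfy
$$\|x_0-x^*\|\le\beta/2,\qquad \|I-T_0F'(x^*)\|\le1/4. \tag{2.3}$$
Finally, assume that $k_0=l_0=1$ and
$$m_n\ge3,\qquad k_n\le\min\{l_n,r-1\},\qquad k_nl_n\le k_{n+1}l_{n+1}\le4k_nl_n. \tag{2.4}$$
We refer to (2.1)–(2.4) as conditions (A).

**THEOREM 2.1.** *Under conditions (A), method (1.6) is well defined. The quantities $e_n=\|x_n-x^*\|$ and $\tau_n=\|I-T_nF'(x^*)\|$ satisfy*
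$$e_n\le\beta\theta_n,\qquad \tau_n\le\theta_n/2, \tag{2.5}$$
$$e_{n+1}\le\theta_n^{m_n}e_n. \tag{2.6}$$
*There is $B_0$, depending only on $a$, $b$, $d$ and a bound for $\|x^*\|$, such that for each $B\ge B_0$ the method can be run with range $B$ and no division. Iteration $n$ takes $m_n+2dk_{n+1}$ evaluations and at most*
$$C_d\,(m_n+k_{n+1}+l_{n+1}/t),\qquad t=\lfloor\log B/\log(1/\alpha)\rfloor, \tag{2.7}$$
*steps, where $C_d$ depends only on $d$.*

*Proof.* Write $J=F'(x^*)$. By (2.4),
$$\theta_n^4\le\theta_{n+1}\le\theta_n\le1/2.$$
Assertion (2.5) holds for $n=0$ by (2.3). Suppose that it holds for $n$. Then $\|T_n\|\le(1+\tau_n)b\le2b$. For $\|x-x^*\|\le\beta\theta_n$, Taylor's formula gives
$$\|x-T_nF(x)-x^*\|\le(\tau_n+2ba^2\beta\theta_n)\|x-x^*\|\le\theta_n\|x-x^*\|.$$
This proves (2.6), and hence $e_{n+1}\le\beta\theta_n^4\le\beta\theta_{n+1}$.

Put $k=k_{n+1}$, $l=l_{n+1}$, $h=\alpha^l$ and $K=K_{n+1}$. Since $kh\le l\alpha^l\le\alpha$, all nodes lie in the ball. We have $|w_{kj}|\le2$ and
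$$w_{kj}=\prod_{1\le i\le k,\ i\ne j}\frac{i^2}{i^2-j^2}.$$
These are the Lagrange weights for extrapolation from $1^2,\dots,k^2$ to $0$. If $g$ is a polynomial of degree at most $k$, then $(g(u)-g(-u))/(2u)$ is a polynomial in $u^2$ of degree less than $k$, with value $g'(0)$ at $0$. So (1.7) differentiates such polynomials exactly.

The Taylor remainder of degree $k$ at a node $x_{n+1}\pm jhv_i$ has norm at most $(ajh)^{k+1}$. Using $2akh\le(2a\alpha)^l$ and $4a\alpha\le1$, we obtain
$$\|K-F'(x_{n+1})\|\le2dka(akh)^k\le da(2akh)^k\le da(2a\alpha)^{kl}\le4da^2\alpha\,\theta_{n+1}.$$
Also $\|F'(x_{n+1})-J\|\le2a^2\beta\theta_{n+1}$. Therefore
$$\|K-J\|\le4a^2\beta\theta_{n+1}=\frac{\theta_{n+1}}{8b},\qquad \|I-T_nK\|\le\frac{\theta_n}2+\frac{\theta_{n+1}}4\le\theta_n .$$
As observed in [2], the update in (1.3) satisfies
$$I-T_{n+1}K=(I-M_nK)^3=(I-T_nK)^6.$$
It follows that
$$\tau_{n+1}\le\theta_n^6+\|T_{n+1}\|\,\|K-J\|\le\frac{\theta_{n+1}}4+(1+\tau_{n+1})\frac{\theta_{n+1}}8 .$$
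Thus $\tau_{n+1}\le\frac25\theta_{n+1}$, which completes the induction.

For the implementation, take $B_0\ge1/\alpha$, so that $t\ge1$. Each of $h$ and $1/h$ is a product of $\lceil l/t\rceil$ constants $\alpha^{\pm i}$ with $1\le i\le t$, and these constants are at most $B$. Compute $h$ in this way, and compute $2h,\dots,kh$ by addition. The partial sums in (1.7) have norm at most $2akh\le1$.

The number $1/h$ is never formed. Instead, multiply the finished sum by its factors one at a time. The moduli increase to those of the entries of $K$, which are at most $a+1$. All other results are bounded in terms of $a,b,d$ and $\|x^*\|$. Counting the steps gives (2.7). ∎

**COROLLARY 2.2.** *Assume (2.1)–(2.3), and choose*
$$m_n=3\cdot2^n,\qquad l_n=2^n,\qquad k_n=\min\{2^n,r-1\}. \tag{2.8}$$
*Then the whole run has range $B_0$. For every large $N$, the last iterate found in the first $N$ steps has error at most $\exp(-c\min\{r,N\}N^2)$, where $c>0$ depends only on $d$.*

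*Proof.* By (2.7), $x_{n+1}$ is found within $O(2^n)$ steps. By (2.6), its error is at most $2^{-3\cdot4^nk_n}$. ∎

**REMARK 2.3.** Forbidding division alone does not restrict the order to one. Take $m_n=3$, $k_n=1$, $l_n=4^n$, and update both $h$ and $1/h$ by squaring twice. By (2.5), this three step method has R-order at least four. It has a fixed cost per iteration and no division, but it stores the numbers $\alpha^{-4^n}$. This is why Definition 1.1 bounds both results and divisors.

## 3. Optimality

In this section $d=1$ and the domain is $[-1,1]$. Let $B\ge2$ and $1\le q\le N$. Define the parameters
$$Q=10B^2,\quad \Lambda=Q^N,\quad R=\Lambda^{1/q},\quad \eta=\Lambda^{-4},\quad \delta=\Lambda^{-5},\quad s=\min\{r,q\}. \tag{3.1}$$
Note that $40\le Q\le R\le\Lambda$.

The *truncated run* is the longest initial part of a run with at most $N$ steps, at most $q$ evaluations and range $B$. If $|g|\le2$, a truncated run on $g$ is never cut off by the size of a value of $g$. Hence any $f$ that agrees with $g$ at the evaluation points of this run has the same truncated run.

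The idea of the lower bound is to replace a given $f_0$ by $(1-\sigma)f_0+\sigma\eta$ on a tiny interval around its zero. A run of range $B$ cannot magnify this change to unit size. Its residuals are therefore bounded holomorphic functions of $\sigma$ on a large disc. At $\sigma=1$ the zero disappears, so the residuals do not vanish there. This limits how small they can be near $\sigma=0$.

We first record a minimum modulus estimate of a standard kind (compare [9]).

**LEMMA 3.1.** *Let $H$ be holomorphic near the disc $|\sigma|\le R$, with $|H|\le1$ on the disc and $|H(1)|\ge R^{-4q}$. Then $H$ has at most $8q$ zeros in $|\sigma-1|\le2$. If $\sigma\in[0,1]$ is at distance at least $\omega\in(0,1]$ from these zeros, then*
$$|H(\sigma)|\ge R^{-20q}\omega^{8q}.$$

*Proof.* Put $G(w)=H(1+w)$ and $R_1=R/2$. Let $w_1,\dots,w_p$ be the zeros of $G$ in $|w|\le2$, with multiplicity, and set
$$P(w)=\prod_{i=1}^p\frac{R_1(w-w_i)}{R_1^2-\bar w_iw}.$$
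Since $|P|=1$ on $|w|=R_1$, we have $|G/P|\le1$ inside this circle. Hence
$$R^{-4q}\le|P(0)|\le(4/R)^p\le R^{-p/2},$$
so $p\le8q$.

The function $-\log|G/P|$ is nonnegative and harmonic in $|w|<2$, and it is at most $4q\log R$ at $0$. Harnack's inequality gives $|G/P|\ge R^{-12q}$ for $|w|\le1$. At $w=\sigma-1$, each factor of $P$ has modulus at least $R_1\omega/(R_1^2+2)\ge\omega/R$. Multiplying these bounds proves the lemma. ∎

**THEOREM 3.2.** *Let $f_0\in\mathcal F_r$ be a polynomial with zero $x^*\in[-1,1]$, and assume that*
$$|f_0'(z)|\le2\quad\text{for all }z\in\mathbb C\text{ with }\operatorname{dist}(z,[-1,1])\le2/\Lambda. \tag{3.2}$$
*For every program there is a real polynomial $f$ with $\|f-f_0\|_r\le1/\Lambda$ such that every evaluation point $z$ of the truncated run on $f$ satisfies*
$$|f(z)|\ge\Lambda^{-84sq}. \tag{3.3}$$
*Moreover, $f(z)=f_0(z)$ at those evaluation points for which $|z-x^*|\ge2\eta$.*

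*Proof.* We need an estimate for a single operation. Let $u,v,u',v'\in\mathbb C$ satisfy $|u|,|v|\le2B$ and $|u'-u|,|v'-v|\le\Delta\le1/(4B)$. For a division, suppose also that $|v|\ge1/(2B)$ and $|u/v|\le2B$. Then
$$|u'\circ v'-u\circ v|\le Q\Delta\qquad\text{for }\circ\in\{+,-,\times,/\}. \tag{3.4}$$
For a division this follows from
$$\frac{u'}{v'}-\frac uv=\frac{(u'-u)-(u/v)(v'-v)}{v'},$$
since $|v'|\ge1/(4B)$ and $4B(1+2B)\le Q$. The other cases are immediate.

*Step 1. Separating the nodes.* Given a vertex $\nu$, execute on $f_0$ the path from the root up to and including $\nu$, ignoring the outcomes of tests. Call $\nu$ *tame* if this path has at most $N$ steps and $q$ evaluations, and if in this execution

- all results have modulus at most $2B$;
- all divisors have modulus at least $1/(2B)$;
- all evaluation points are within $1/\Lambda$ of $[-1,1]$.

Predecessors of tame vertices are tame, and there are fewer than $3^N/2$ tame vertices.

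Let $u_\nu$ be the evaluation point at a tame evaluation $\nu$. Choose $\rho\in[\eta,2\eta]$ such that
$$\big|\,|u_\nu-x^*|-\rho\,\big|\ge2\delta\quad\text{for all such }\nu. \tag{3.5}$$
This is possible because the excluded set has length at most $2\cdot3^N\delta<\eta$. Call $\nu$ *near* if $|u_\nu-x^*|<\rho$, and *far* otherwise.

*Step 2. A complex deformation.* For $\sigma\in\mathbb C$ with $|\sigma|\le R$, define the $\sigma$-execution of a tame path as follows. Tests are ignored. A far evaluation with argument $z$ returns $f_0(z)$, and a near evaluation returns
$$(1-\sigma)f_0(z)+\sigma\eta. \tag{3.6}$$
The labels near and far belong to the vertices and do not depend on $\sigma$.

We claim that this execution is well defined, and that after $i$ steps, $j$ of them evaluations, all results differ from those for $\sigma=0$ by at most
$$\eta|\sigma|Q^iR^j\le|\sigma|\Lambda^{-2}\le1/\Lambda. \tag{3.7}$$
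We use induction on $i$, writing $\Delta$ for the bound before the current step. Constants and tests cause no change. Arithmetic steps are covered by (3.4), since $1/\Lambda\le1/(4B)$. Evaluation points stay in the convex set in (3.2), so the result of a far evaluation changes by at most $2\Delta$. At a near evaluation $|f_0(u_\nu)|\le4\eta$, and the change is
$$\big|(1-\sigma)(f_0(z)-f_0(u_\nu))+\sigma(\eta-f_0(u_\nu))\big|\le4R\Delta+5\eta|\sigma|\le QR\Delta.$$
This proves the claim.

In particular, the result $H_\nu(\sigma)$ of a near evaluation $\nu$ is a rational function without poles in $|\sigma|\le R$. By (3.6) and (3.7),
$$|H_\nu(\sigma)|\le4\eta+1/\Lambda\le1,\qquad H_\nu(1)=\eta=R^{-4q}.$$

*Step 3. Choosing $\sigma$.* Apply Lemma 3.1 to every $H_\nu$, with $\omega=\Lambda^{-7s-1}$. There are at most $4q3^N$ zeros to avoid. Their $\omega$-neighbourhoods meet the real line in a set of length at most $8N3^N\omega<\Lambda^{-7s}$. We can therefore fix $\sigma\in[0,\Lambda^{-7s}]$ such that
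$$|H_\nu(\sigma)|\ge\Lambda^{-20-8q(7s+1)}\ge\Lambda^{-84sq}\quad\text{for every near }\nu. \tag{3.8}$$

*Step 4. An actual run.* Let $\chi$ be the indicator function of $(x^*-\rho,x^*+\rho)$, and put
$$g=f_0+\sigma(\eta-f_0)\chi.$$
Then $|g|\le2$ on $[-1,1]$. We show by induction that the truncated run on $g$ visits only tame vertices, and that its results are those of the $\sigma$-execution.

Suppose that this holds before a step $\nu$ of the truncated run. By (3.7), its operands differ from those for $\sigma=0$ by at most $\Delta=\Lambda^{-9}$. Constants and tests need no argument.

If the step is arithmetic, its divisor for $\sigma=0$, if any, has modulus at least $1/B-\Delta\ge1/(2B)$. By (3.4), applied with the actual operands as $u,v$, its result for $\sigma=0$ has modulus at most $B+Q\Delta\le2B$. So $\nu$ is tame.

If the step is an evaluation at $z\in[-1,1]$, its argument for $\sigma=0$ is within $\Delta$ of $z$, and the value of $f_0$ there has modulus at most $2+2\Delta\le2B$. Again $\nu$ is tame. Since $\Delta\le\delta$, (3.5) shows that $\chi(z)=1$ exactly when $\nu$ is near, and that
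$$\big|\,|z-x^*|-\rho\,\big|\ge\delta. \tag{3.9}$$
Hence $g(z)$ is the result of the $\sigma$-execution. This completes the induction.

At a near evaluation, $|g(z)|\ge\Lambda^{-84sq}$ by (3.8). At a far evaluation, $|g(z)|=|f_0(z)|\ge\eta/2$, which is larger. Also $g(z)=f_0(z)$ if $|z-x^*|\ge2\eta$.

*Step 5. Replacing $g$ by a polynomial.* Let $z_1,z_2,\dots$ be the distinct evaluation points of this run. There are at most $q$ of them. We construct a real polynomial $p$ with $p(z_i)=\chi(z_i)$ for all $i$ and
$$S(p):=\max_{x\in[-1,1]}\sum_{0\le j\le r}\frac{|p^{(j)}(x)|}{j!}\le\frac12\Lambda^{6s}. \tag{3.10}$$

If $q\le r$, take the Newton interpolation polynomial. By the residue theorem its coefficients are
$$\chi[z_1,\dots,z_j]=\frac1{2\pi\mathrm i}\oint_{|\zeta-x^*|=\rho}\frac{d\zeta}{(\zeta-z_1)\cdots(\zeta-z_j)}.$$
By (3.9) they have modulus at most $\delta^{-j}$. Since $S\big(\prod_{i<j}(x-z_i)\big)\le3^{j-1}$, we get $S(p)\le\frac12(3/\delta)^q$, which implies (3.10).

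If $r<q$, convolve $\chi$ a total of $r+1$ times with the uniform probability density on $[-\delta/(r+1),\delta/(r+1)]$. The result $\psi$ is of class $C^r$, and it equals $\chi$ at the $z_i$ by (3.9). It satisfies $|\psi^{(j)}|\le((r+1)/\delta)^j$ for $j\le r$. Thus
$$S(\psi)\le e^{r+1}\delta^{-r}<\tfrac12\Lambda^{6r}.$$
Approximate $\psi$ in $C^r[-1,1]$ by polynomials, and restore the values at the $z_i$ by adding Lagrange polynomials. These corrections tend to zero, so a close enough approximation satisfies (3.10).

Finally, set $f=f_0+\sigma(\eta-f_0)p$. Since $\|\eta-f_0\|_r\le2$, Leibniz's rule gives
$$\|f-f_0\|_r\le2\sigma S(p)\le\Lambda^{-s}\le1/\Lambda.$$
The functions $f$ and $g$ agree at the $z_i$, so they have the same truncated run. Step 4 gives the remaining assertions. ∎

We can now prove (1.5).

**THEOREM 3.3.** *There are absolute constants $c,C,B_0>0$ such that, for $2\le r\le\infty$, $B\ge B_0$ and $C\log(N\log B)\le q\le N$,*
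$$B^{-C\min\{r,q\}qN}\le E_r(N,q,B)\le B^{-c\min\{r,q\}qN}.$$
*The left inequality holds for all $B\ge2$ and $1\le q\le N$. The right one is achieved by (1.6), without divisions or tests.*

*Proof.* Given an admissible program, append an evaluation at its output $z$. Apply Theorem 3.2 with $f_0=\mathrm{id}$ and with $N+1,q+1$ in place of $N,q$. Then $\Lambda\ge1600$, so $f\in\mathcal F_r$. If $z\notin[-1,1]$, the error exceeds $1/2$. Otherwise the appended evaluation belongs to the truncated run, and the error is at least $|f(z)|/2$. Now (3.3) gives the left inequality.

Every $f\in\mathcal F_r$ satisfies (2.2) and (2.3) with $a=b=2$, $x_0=0$ and $T_0=1$. Let $\gamma>0$ be a small constant, take $t$ from (2.7), and put
$$m=\lfloor\gamma q\rfloor,\quad k=\min\{m,r-1\},\quad l=t\lfloor\gamma N\rfloor,\quad n_0=\lceil\log_2l\rceil.$$
For $n\le n_0$ choose
$$k_n=\lceil2^{n-n_0}k\rceil,\qquad l_n=\lceil2^{n-n_0}l\rceil.$$
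Let $m_n=3$ for $n<n_0$ and $m_{n_0}=m$, and output $x_{n_0+1}$.

If $C$ is large in terms of $\gamma$, then $m\ge3$, and (2.4) holds for the indices used. By Theorem 2.1 the program makes $O(\gamma q+n_0)$ evaluations and $O(\gamma N+n_0)$ steps. Here $n_0=O(\log(N\log B))=O(q/C)$. Both budgets are therefore met if $\gamma$ is chosen small and then $C$ large. By (2.6) the error is at most $2^{-mkl}$, and $mkl$ is at least a constant multiple of $\min\{r,q\}\,qN\log B$. ∎

The unfavourable function above depends on $N$. A statement about convergence order needs one function that is unfavourable for infinitely many $N$. We use the familiar device of adding perturbations that preserve earlier answers, as in [5].

**THEOREM 3.4.** *Let $2\le r\le\infty$, let $P_1,P_2,\dots$ be programs, and let $B_N\ge2$ be any sequence. There is $f\in\mathcal F_r$, with zero $x^*$, such that for each $i$ the following holds for infinitely many $N$. If the first $N$ steps of the run of $P_i$ on $f$ have range $B_N$, then every evaluation point $z$ in these steps satisfies*
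$$|z-x^*|\ge(10B_N^2)^{-100\min\{r,N\}N^2}. \tag{3.11}$$

*Proof.* Let $i_0,i_1,\dots$ contain each index infinitely often. Start with $f_0=\mathrm{id}$ and $Z_0=\emptyset$. Suppose that $f_j$ is a polynomial with $\|f_j-\mathrm{id}\|_r\le10^{-3}(1-2^{-j})$ and with no zero in the finite set $Z_j\subset[-1,1]$.

Prefix $P_{i_j}$ by $2|Z_j|$ steps that load the points of $Z_j$ and evaluate the function there. Apply Theorem 3.2 to this program and to $f_j$, with $B=B_N$ and with both budgets equal to $N'=N+2|Z_j|$. Choose $N>j$ so large that

- (3.2) holds for $f_j$, and $1/\Lambda\le10^{-3}2^{-j-1}$;
- all points of $Z_j$ are at distance at least $2\eta$ from the zero of $f_j$;
- $84\min\{r,N'\}N'^2\le99\min\{r,N\}N^2$.

Let $f_{j+1}$ be the resulting polynomial, and let $Z_{j+1}\supset Z_j$ be the set of evaluation points of its truncated run. Then $f_{j+1}=f_j$ on $Z_j$, and $f_{j+1}$ has no zero in $Z_{j+1}$ by (3.3). So the construction continues.

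The $f_j$ converge in $\|\cdot\|_r$ to some $f\in\mathcal F_r$, and $f=f_{j+1}$ on $Z_{j+1}$. The truncated run of stage $j$ is therefore unchanged when $f_{j+1}$ is replaced by $f$. Assertion (3.11) follows from (3.3) and $|z-x^*|\ge|f(z)|/2$. ∎

We say that a run has R-order at least $p>1$ if $|x_n-x^*|=O(\theta^{p^n})$ for some $\theta\in(0,1)$.

**COROLLARY 3.5.** *Consider an iterative method, with or without memory, given by a program that starts from finitely many initial data, makes a bounded number of steps per iteration, and evaluates $f$ at each iterate.*

1. *There is $f\in\mathcal F_\infty$ such that every infinite run on $f$ with rational initial data and finite range satisfies $|x_n-x^*|\ge\exp(-n^3\log n)$ infinitely often. No such run has R-order above one.*
2. *For $1<\mu<p$ there is $f\in\mathcal F_\infty$ with the following property. In every run on $f$ with rational initial data and R-order at least $p$, the first $n$ iterations fail to have range $\exp(\mu^n)$ for infinitely many $n$.*

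*Proof.* The rational initial data give countably many programs. Pad the iterations so that each has exactly $\kappa$ steps. The first $N$ steps then contain an evaluation at some $x_n$ with $n=N/\kappa+O(1)$.

For the first assertion, use Theorem 3.4 with $B_N=2+\log N$. For the second, use $B_N=\exp(\mu^{N/\kappa+1})$. If the assertion failed for a run, its first $N$ steps would have range $B_N$ for all large $N$. Then (3.11) would give $\log(1/|x_n-x^*|)=O(n^3\mu^n)$ along a subsequence, which contradicts R-order at least $p$. ∎

Since rational data are dense, shrinking the neighbourhood of admissible starting values does not avoid these obstructions. For $p=4$, Remark 2.3 shows that the second assertion cannot be extended to $\mu>p$.

**REMARK 3.6.** The lower bounds pass to systems through $F(x)=(f(\xi_1),\xi_2,\dots,\xi_d)$, because a program for $F$ yields a program for $f$. Together with Theorem 2.1, this shows that Theorem 3.3 holds in each fixed dimension for the $C^r$ maps on $[-1,1]^d$ with $\|(F-\mathrm{id})^{(j)}\|\le10^{-3}j!$, $0\le j\le r$. The constants then depend on $d$.

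## 4. Examples

The values in this section come from formulas, not from machine experiments.

**EXAMPLE 4.1.** The first test equation in [2] is
$$F(x)=e^{x-0.1}-10x|x-1|-0.1=0,\qquad x^*=0.1.$$
Here $F'(x^*)=-7$ and $F''(x^*)=21$. Apply (1.3) with (1.4). Suppose that $x_n\to x^*$ without reaching it, and that $T_n\to T\ne0$.

Then $K_n\to K=F(x^*+\alpha)/\alpha$ and $1-TK=(1-TK)^6$, so $T=1/K$. Consequently
$$\lim_{n\to\infty}\frac{x_{n+1}-x^*}{x_n-x^*}=\Big(1-\frac{F'(x^*)}K\Big)^3=-\frac{27}8\alpha^3+O(\alpha^4).$$
For $\alpha=10^{-6}$ the convergence is linear, with ratio about $-3.4\cdot10^{-18}$. The experiment in [2] stops once $|F(x_n)|\le10^{-10}$, before this regime is visible.

**EXAMPLE 4.2.** Let $d=1$, assume (2.1)–(2.3), and use the schedule (2.8). By (2.6), the number of bits gained, $\log_2(e_0/e_n)$, is at least $4^n-1$ for $r=2$ and at least $3(8^n-1)/7$ for $r=\infty$.

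TABLE 1. Cost of $x_n$ and guaranteed gain for Example 4.2.

| $n$ | Evaluations, $r=2$ | Bits, $r=2$ | Evaluations, $r=\infty$ | Bits, $r=\infty$ |
|---|---|---|---|---|
| 1 | 3 | 3 | 3 | 3 |
| 2 | 11 | 15 | 13 | 27 |
| 3 | 25 | 63 | 33 | 219 |
| 4 | 51 | 255 | 73 | 1755 |
| 5 | 101 | 1023 | 153 | 14043 |

Asymptotically, doubling the work multiplies the guaranteed number of bits by four in the first case and by eight in the second. By Theorem 3.3, neither growth exponent can be improved at a fixed range.

## 5. Conclusion

In the model of Definition 1.1, the small divisors of Kurchatov-like methods, or large factors that replace them, are necessary for an R-order above one on all analytic equations. At a fixed sufficiently large range, the best guaranteed number of digits after $N$ steps has order $N^2$ on $\mathcal F_r$ for finite $r$, and order $N^3$ on $\mathcal F_\infty$. Method (1.6), which keeps the inverse update of [2], attains both rates.

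The results concern deterministic programs in exact arithmetic and fixed dimension. We have not determined the best constants in (1.5) or their dependence on $d$. We also leave open whether a stationary iteration with finitely many variables, finite range and no tests can reach the rate $N^3$.
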